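# Orthogonal Projections Are Optimal Algorithms for Subharmonic Error Criteria

Claude

*Autonomous unpublished manuscript*

Micchelli proved that orthogonal projections give average case optimal algorithms when the measure is unitarily invariant and the error criterion is convex. We determine what may replace convexity on a finite dimensional Hilbert space. For continuous $f\geqslant0$, the projection minimizes the average of $f(\|\text{error}\|^2)$, for every unitarily invariant measure and every linear operator into a normed space, if and only if $f(\|x\|^2)$ is subharmonic on the null space of the information operator. This admits all positive powers when the null space has dimension at least two, and some bounded criteria when it has dimension at least three. The proof uses a monotonicity inequality for norms on a sphere, obtained by optimal transport. Uniqueness and the choice of adaptive information are also treated.

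## BACKGROUND AND SETTING

Orthogonal projections remain optimal algorithms for many error criteria which are not convex. The purpose of this paper is to say exactly which ones. The answer depends on the dimension of the space left unseen by the information, and on nothing else.

We use the model of Micchelli [9]. Let $X$ be a real Hilbert space of finite dimension $m$, and let the *information operator* $I$ map $X$ linearly onto $R^n$. Put
$$d=\dim\ker I=m-n\geqslant1 .$$
Let $Q$ be the orthogonal projection onto the range of $I^*$, and let $Px=x-Qx$. We wish to estimate $Ux$ from $Ix$, where $U$ is a linear operator into a separable real normed space $Z$. An *algorithm* is any Borel mapping $A:R^n\to Z$. Since $Qx$ is determined by $Ix$, the equation $A_0Ix=UQx$ defines an algorithm $A_0$.

Throughout, $f:[0,\infty)\to[0,\infty)$ is continuous unless we say otherwise. The measure $\mu$ is a $\sigma$-finite Borel measure on $X$ which is *unitarily invariant*, that is, preserved by all linear isometries. For the pair $F=(f,d\mu)$, the $F$-error of $A$ is
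$$E_F(A)=\int_X f(\|Ux-AIx\|^2)\,d\mu(x).$$
Algorithms which agree $\mu$-almost everywhere are identified.

Traub, Wasilkowski and Woźniakowski [10] proved that $A_0$ is optimal when $f(t)=t$ and $Z$ is a Hilbert space. Theorem 1 of [9] extends this, with uniqueness, to strictly increasing convex $f$ of class $C^1$. The reflection argument in the section "Main Point" of [9] gives optimality in every norm when $f(r^2)$ is convex and nondecreasing in $r$.

Convexity can be traded for a hypothesis on the measure. If $\mu$ is Gaussian, or has a radially nonincreasing density, Anderson's inequality [1] allows every nondecreasing $f$; see [11] for the Gaussian theory. That argument does not apply to a measure concentrated near a sphere. We know of no earlier result for nonconvex criteria which covers all unitarily invariant measures and all norms.

Our argument has two parts. First, we average over all rotations of $\ker I$, where [9] uses a single reflection. This reduces the problem to an inequality on a sphere. Second, we prove that inequality by pairing the points of the sphere through an optimal transport map adapted to the norm. This map takes the place of the reflection.

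## AVERAGE CASE OPTIMALITY: THE FINITE DIMENSIONAL CASE

We call $f$ *$d$-subharmonic* if $f(|x|^2)$ is subharmonic on $R^d$, where $|\cdot|$ is the Euclidean norm. We call it *strictly* $d$-subharmonic if, in addition, $f(|x|^2)$ is harmonic on no nonempty open set. For $f\in C^2[0,\infty)$, being $d$-subharmonic means
$$2tf''(t)+d\,f'(t)\geqslant0 .$$

Define
$$\kappa(r)=\frac{r^{2-d}}{2-d}\quad(d\ne2),\qquad \kappa(r)=\log r\quad(d=2),$$
so that $\kappa'(r)=r^{1-d}$. It is classical that $f$ is $d$-subharmonic exactly when $f(r^2)$ is a nondecreasing convex function of $\kappa(r)$ [2, Chap. 3]. Equivalently, the right derivative $h(r)=r^{d-1}\frac{d}{dr}f(r^2)$ is nonnegative and nondecreasing, and $f(r^2)=f(0)+\int_0^r h\,d\kappa$. If $\eta$ is the measure with $\eta([0,r])=h(r)$, this reads
$$f(r^2)=f(0)+\int_{[0,\infty)}(\kappa(r)-\kappa(b))_+\,d\eta(b).\tag{1}$$
For $d\geqslant2$ the measure $\eta$ has no atom at $0$. Strictness means that $h$ is strictly increasing, that is, $\eta$ charges every open interval of $(0,\infty)$.

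We write $S$ for the unit sphere of $R^d$ and $\sigma$ for its invariant probability measure.

**THEOREM 1.** *Let $d=\dim\ker I$.*

(i) *Suppose $f$ is $d$-subharmonic. For every unitarily invariant $\mu$, every $U:X\to Z$ and every algorithm $A$, the error $E_F(A_0+\lambda(A-A_0))$ is a nondecreasing function of $\lambda\geqslant0$. In particular, $A_0$ is $F$-optimal.*

(ii) *If moreover $f$ is strictly $d$-subharmonic, the norm of $Z$ is strictly convex, and $E_F(A_0)<\infty$, then $A_0$ is the unique $F$-optimal algorithm.*

(iii) *Neither condition on $f$ can be weakened, even for $Z=X$ and $U=P$. If $f$ is not $d$-subharmonic, then $A_0$ is not $F$-optimal for some unitarily invariant probability measure with a smooth, compactly supported density. If $f$ is $d$-subharmonic but not strictly so, then uniqueness fails for some such measure.*

*Proof.* Identify $\ker I$ with $R^d$. Averaging over the isometries which fix the range of $I^*$ pointwise gives, for every Borel function $G\geqslant0$,
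$$\int_XG\,d\mu=\int_X\int_S G(Qx+\|Px\|\theta)\,d\sigma(\theta)\,d\mu(x).\tag{2}$$

*Optimality*

For a linear map $V:R^d\to Z$ and $a\in Z$, let
$$J(\lambda)=\int_S f(\|V\theta+\lambda a\|^2)\,d\sigma(\theta).\tag{3}$$
By (2), $E_F(A_0+\lambda(A-A_0))$ is the $\mu$-integral of $J(\lambda)$, with $V\theta=\|Px\|U\theta$ and $a=A_0Ix-AIx$. So it suffices to show that $J$ is nondecreasing on $[0,\infty)$.

By (1), $J=f(0)+\int J_b\,d\eta(b)$, where
$$J_b(\lambda)=\int_S\bigl(\kappa(\|V\theta+\lambda a\|)-\kappa(b)\bigr)_+d\sigma(\theta).$$
For $b>0$, consider the seminorm
$$M(w,t)=\max(\|Vw+ta\|,\,b|w|)$$
on $R^d\times R$. It is positive on $S\times R$, and
$$J_b(\lambda)=\int_S\kappa(M(\theta,\lambda))\,d\sigma(\theta)-\kappa(b).$$
Theorem 2 below, whose proof is independent of this section, says that this integral is nondecreasing for $\lambda\geqslant0$. The term $b=0$ occurs only for $d=1$ and is obtained by letting $b\downarrow0$. This proves (i).

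*Uniqueness*

If $E_F(A)=E_F(A_0)<\infty$, then $J(1)=J(0)$ for $\mu$-almost every $x$. Fix such an $x$. Then $J_b(1)=J_b(0)$ for $\eta$-almost every $b$. Both sides are continuous in $b>0$ and $\eta$ charges every interval, so equality holds for all $b>0$. Since
$$J_b(\lambda)=\int_b^\infty\sigma\{\theta:\|V\theta+\lambda a\|>r\}\,r^{1-d}\,dr,$$
the functions $\|V\theta+a\|$ and $\|V\theta\|$ have the same distribution, and hence the same second moment.

If $a\ne0$, strict convexity gives
$$\tfrac12\|V\theta+a\|^2+\tfrac12\|V(-\theta)+a\|^2>\|V\theta\|^2$$
for every $\theta$. Integrating contradicts the equality of second moments. Thus $a=0$, which proves (ii).

*Necessity*

Let $U=P$, so that $A_0=0$. For $a\in\ker I$ and $\rho\geqslant0$, put
$$D(\rho)=\int_S f(|\rho\theta-a|^2)\,d\sigma(\theta)-f(\rho^2).$$
The integral depends only on $\rho$ and $|a|$, and is symmetric in these two numbers. It is therefore the mean of $f(|x|^2)$ over a sphere of radius $|a|$ whose center has norm $\rho$.

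If $f$ is not $d$-subharmonic, then $D$ is negative somewhere for a suitable $a\neq0$. By continuity, $D<0$ on an interval $[R-\delta,R+\delta]$ with $0<\delta<R$. Choose a unitarily invariant probability measure $\mu$ with a smooth density supported in the shell $R\leqslant\|x\|\leqslant R+\delta$. Let $AIx=a$ when $\|Qx\|\leqslant\delta$, and $AIx=0$ otherwise. By (2),
$$E_F(A)-E_F(A_0)=\int_{\|Qx\|\leqslant\delta}D(\|Px\|)\,d\mu(x)<0 ,$$
because the domain has positive measure and $|\,\|Px\|-R\,|\leqslant\delta$ almost everywhere on it.

If instead $f(|x|^2)$ is harmonic on a nonempty open set, it is harmonic on a shell. For small $a\ne0$, the function $D$ then vanishes on an interval. The same construction gives $A\ne A_0$ with $E_F(A)=E_F(A_0)$. This completes the proof.

For the functions in Theorem 1 of [9], $h(r)=2r^df'(r^2)$ is strictly increasing, so that theorem is contained in (i) and (ii). When $d=1$, our condition says that $f(r^2)$ is convex and nondecreasing in $r$, which is the case reached by the reflection argument. The class of admissible criteria grows with each further dimension. Computing $h$ gives the following examples.

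| Criterion $f(t)$ | $A_0$ is optimal for all $\mu$ and $U$ exactly when |
|---|---|
| $t^p$, $0<p<\frac12$ | $d\geqslant2$ |
| $\log(1+t)$ | $d\geqslant2$ |
| $1-(1+t)^{-p}$, $p>0$ | $d\geqslant2p+2$ |
| $1-e^{-t}$ or $\min(t,1)$ | never |

The theorem also applies to inaccurate information, through the device used in [9]. There one passes to the space $X\times R^n$, with a measure which is unitarily invariant on the product and the information $(x,e)\mapsto Ix-e$. The relevant dimension is then $d=\dim X$.

## AVERAGE CASE OPTIMALITY: LARGE DIMENSIONS

For a Gaussian measure, also in infinite dimensions, every nondecreasing criterion is admissible by Anderson's inequality. Theorem 1 shows that an arbitrary unitarily invariant measure comes close to this when $d$ is large.

**COROLLARY.** *Let $d\geqslant3$ and let $\mu$ be a unitarily invariant probability measure. For every algorithm $A$ and every nondecreasing $f\geqslant0$, continuous or not,*
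$$E_F(A)\geqslant\int_0^1\!\!\int_X f\bigl(w^{2/(d-2)}\|Ux-A_0Ix\|^2\bigr)\,d\mu(x)\,dw .$$

*Proof.* For $r>0$, the function $1-\min(1,(r^2/t)^{(d-2)/2})$ of $t$ has the form (1), with $\eta$ a point mass at $r$. Theorem 1 therefore gives
$$\mu\{\|Ux-AIx\|\leqslant r\}\leqslant\int_X\min\left(1,\frac{r^{d-2}}{\|Ux-A_0Ix\|^{d-2}}\right)d\mu(x).$$
The right side is the probability that $w^{1/(d-2)}\|Ux-A_0Ix\|\leqslant r$, where $w$ is uniform on $[0,1]$ and independent of $x$. This stochastic ordering implies the assertion.

Thus the error of any algorithm stochastically dominates that of $A_0$ multiplied by an independent factor whose mean is $1-1/(d-1)$.

## MAIN POINT

It remains to prove the following inequality.

**THEOREM 2.** *Let $d\geqslant1$, and let $M$ be a seminorm on $R^d\times R$ which is positive on $S\times R$. Then*
$$\lambda\longmapsto\int_S\kappa(M(\theta,\lambda))\,d\sigma(\theta)$$
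*is nondecreasing on $[0,\infty)$.*

For $M(w,t)=|w+ta|$, the underlying fact is Newton's theorem on the potential of a spherical shell. For $d=2$ and $d=3$, the theorem can also be derived from two known representations of norms: three dimensional normed spaces embed in $L_0$ [7], and symmetric convex bodies in $R^4$ are intersection bodies [5, 14]. Neither representation holds for all norms in higher dimensions, and we do not use them.

We use one result on optimal transport. Define the cost
$$c(\theta,\omega)=-\log(1-\theta\cdot\omega),\qquad\theta,\omega\in S,$$
with the value $+\infty$ on the diagonal. Up to a positive factor and an additive constant, this is the cost $-\log|\theta-\omega|$ of the reflector antenna problem. That problem has smooth solutions for smooth positive data; see Loeper [8], and the earlier work of Guan and Wang [6] and Wang [12]. We need the case in which the source and target measures coincide.

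(R) *Let $d\geqslant3$, and let $\nu$ be a probability measure on $S$ with a positive $C^\infty$ density. There are $\psi\in C^\infty(S)$, a bounded Borel function $\psi^*$, and a $\nu$-preserving Borel map $T:S\to S$ such that*
$$\psi(\theta)+\psi^*(\omega)\leqslant c(\theta,\omega)\quad\text{for all }\theta,\omega,\tag{4}$$
*with equality at $\omega=T\theta$ for almost every $\theta$.*

The method of bounding a trace by a Jacobian and then integrating by parts is familiar from transport proofs of Sobolev inequalities [3]. Transport of a measure to itself under a symmetric repulsive cost is studied in [4].

*Proof of Theorem 2.* For $d=1$ the integral equals $\frac12(M(1,\lambda)+M(1,-\lambda))$, which is even and convex in $\lambda$. So let $d\geqslant2$.

Every seminorm is a locally uniform limit of norms of the form $(\sum_i\ell_i^{2q})^{1/2q}$, with finitely many linear functionals $\ell_i$ and an integer $q$. Since $M$ is positive on $S\times R$, we may assume that $M$ is a norm which is smooth away from the origin.

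Differentiate in $\lambda>0$ and put $N(w,t)=M(w,\lambda t)$. It then suffices to prove
$$\int_S N(\theta,1)^{1-d}\,\partial_tN(\theta,1)\,d\sigma(\theta)\geqslant0\tag{5}$$
for every norm $N$ which is smooth on the half space $t>0$.

We first take $d\geqslant3$, and write
$$k=d-1\geqslant2,\qquad g(\theta)=N(\theta,1),\qquad\tau(\theta)=\partial_tN(\theta,1).$$
The symbols $\nabla$, $\nabla^2$ and $\Delta$ denote the gradient, Hessian and Laplacian on $S$. For $\omega\neq\theta$, put
$$s=\theta\cdot\omega,\qquad v(\theta,\omega)=\nabla_\theta c(\theta,\omega)=\frac{\omega-s\theta}{1-s}.$$

*A Pointwise Bound*

By Euler's identity, the gradient of $N$ at $(\theta,1)$ is
$$\xi=(\nabla g+(g-\tau)\theta,\ \tau).$$
Since $N$ is a norm, $|\xi\cdot z|\leqslant N(z)$ for all $z$. In particular $\xi\cdot(\omega,1)\geqslant-g(\omega)$, that is,
$$\nabla g\cdot\omega+sg+(1-s)\tau\geqslant-g(\omega).$$
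As $\nabla g$ is orthogonal to $\theta$, we obtain
$$\tau(\theta)\geqslant-\frac{g(\omega)+sg(\theta)}{1-s}-\nabla g(\theta)\cdot v(\theta,\omega)\qquad(\omega\neq\theta).\tag{6}$$
We are free to choose $\omega$ as a function of $\theta$.

*The Pairing*

Apply (R) to the probability measure $\nu$ proportional to $g^{-k}\,d\sigma$. Whenever equality holds in (4), we have $\omega\ne\theta$, and the function $c(\cdot,\omega)-\psi$ has a minimum at $\theta$. Hence
$$\nabla\psi(\theta)=v(\theta,\omega),\qquad \nabla^2_\theta c(\theta,\omega)-\nabla^2\psi(\theta)\ \text{ is positive semidefinite}.\tag{7}$$

The map $v(\theta,\cdot)$ is the stereographic projection from the pole $\theta$ onto $\theta^\perp$. It is a conformal diffeomorphism of $S\setminus\{\theta\}$ onto $\theta^\perp$, with scale factor $1/(1-s)$. Thus the first relation in (7) determines $\omega$. After a change on a null set, we therefore have
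$$T\theta=\frac{(|\nabla\psi|^2-1)\,\theta+2\nabla\psi}{|\nabla\psi|^2+1}.$$
This map is smooth and has no fixed point. By continuity, (7) holds with $\omega=T\theta$ for every $\theta$.

We claim that $T$ is an involution. The function
$$c(T\theta,\theta)-\psi(T\theta)-\psi^*(\theta)$$
is nonnegative by (4). Because $c$ is symmetric and $T$ preserves $\nu$, its $\nu$-integral equals that of $c(\theta,T\theta)-\psi(\theta)-\psi^*(T\theta)$, which is zero. So for almost every $\theta$, equality holds in (4) at the pair $(T\theta,\theta)$. This forces $TT\theta=\theta$ almost everywhere, and hence everywhere.

In particular, $T$ is a diffeomorphism which preserves $g^{-k}\,d\sigma$. Writing $\tilde g=g\circ T$, we conclude that
$$|\det DT|=(\tilde g/g)^k .\tag{8}$$

*The Jacobian Bound*

From now on $\omega=T\theta$ and $s=\theta\cdot T\theta$. Let $B=\nabla_\theta^2c-\nabla^2\psi$, which is positive semidefinite by (7). Differentiating $\nabla\psi(\theta)=v(\theta,T\theta)$ gives $B=-D_\omega v\circ DT$. By (8) and the conformality of $v$,
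$$\det B=\left(\frac{\tilde g}{(1-s)g}\right)^{k}.$$
The inequality of the arithmetic and geometric means now gives
$$\operatorname{tr}B\geqslant\frac{k\tilde g}{(1-s)g}.$$

For fixed $\omega$, we have $\Delta_\theta(\theta\cdot\omega)=-ks$ and $|\nabla_\theta(\theta\cdot\omega)|^2=1-s^2$. Therefore
$$\Delta_\theta c=\frac{-ks}{1-s}+\frac{1-s^2}{(1-s)^2}=\frac{1-(k-1)s}{1-s}.$$
Since $-\Delta\psi=\operatorname{tr}B-\Delta_\theta c$, it follows that
$$-\Delta\psi\geqslant\frac{k\tilde g/g+(k-1)s-1}{1-s}.\tag{9}$$

*Integration*

Integration by parts gives
$$-\int_Sg^{-k}\,\nabla g\cdot\nabla\psi\,d\sigma=\frac1{k-1}\int_S g^{1-k}(-\Delta\psi)\,d\sigma .$$
Multiply (6) by $g^{-k}$, put $\omega=T\theta$, and integrate. By (7) and (9),
$$\begin{aligned}\int_S g^{-k}\tau\,d\sigma&\geqslant\int_S\frac{g^{-k}}{1-s}\left(-\tilde g-sg+\frac{k\tilde g+(k-1)sg-g}{k-1}\right)d\sigma\\&=\frac1{k-1}\int_S\frac{\tilde g-g}{1-s}\;g^{-k}\,d\sigma .\end{aligned}$$
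The involution $T$ preserves $s$ and the measure $g^{-k}d\sigma$, and it exchanges $g$ with $\tilde g$. The last integral therefore equals its own negative and vanishes. This proves (5) for $d\geqslant3$.

*The Case $d=2$*

Apply (5) in dimension three to the norm
$$N_\varepsilon(w,z,t)=\bigl(N(w,t)^2+z^2/\varepsilon^2\bigr)^{1/2},$$
which is smooth for $t>0$. Parametrize the unit sphere of $R^3$ by $(\sqrt{1-z^2}\,\theta,z)$, with $\theta$ on the circle $S$. Its invariant measure is $\frac12\,d\sigma(\theta)\,dz$. Substituting $z=\varepsilon u$, we obtain
$$\int_S\int_{-1/\varepsilon}^{1/\varepsilon}\frac{N\,\partial_tN}{(N^2+u^2)^{3/2}}\,du\,d\sigma(\theta)\geqslant0,$$
where $N$ and $\partial_tN$ are evaluated at $(\sqrt{1-\varepsilon^2u^2}\,\theta,1)$.

On the disk $|w|\leqslant1$, $t=1$, both functions are bounded and $N$ is bounded away from zero. By dominated convergence, the left side tends to $2\int_S N^{-1}\partial_tN\,d\sigma$ as $\varepsilon\to0$. This is (5) for $d=2$, and the proof is complete.

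Theorem 2 has a geometric form. If $d\geqslant3$ and $K$ is an origin-symmetric convex body in $R^{d+1}$, polar coordinates show that
$$\int_{\{w:\ (w,\lambda|w|)\in K\}}\frac{dw}{|w|^2}$$
is nonincreasing in $\lambda\geqslant0$. This is an analogue, for sections by cones, of Brunn's theorem on sections by parallel hyperplanes.

The exponent $2-d$ cannot be lowered for any norm $N$ on $R^d$, $d\geqslant2$. Indeed, let $q<2-d$, and let $\theta,\omega$ be independent with law $\sigma$. For $0<\varepsilon<1$, the law of $\theta+\varepsilon\omega$ is rotation invariant, so
$$\iint N(\theta+\varepsilon\omega)^q\,d\sigma\,d\sigma=\int N^q\,d\sigma\cdot\iint|\theta+\varepsilon\omega|^q\,d\sigma\,d\sigma>\int N^q\,d\sigma .$$
The last step uses $\Delta|x|^q>0$ for $x\ne0$, where $\Delta$ is now the Euclidean Laplacian. Hence some small translation increases the mean of $N^q$.

## OPTIMAL INFORMATION

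We finally allow the information to be chosen, and to be chosen adaptively. Wasilkowski and Woźniakowski [13] proved that adaption does not help for the squared error in a Hilbert space. Theorem 3 of [9] gives the optimal nonadaptive information for $f(t)=t^p$, $p>1$. The first step below is a version of the invariance argument of [13].

Adaptive information consists of $n<m$ numbers $y_i=(e_i,x)$, where $e_i\in X$ is a Borel function of $y_1,\dots,y_{i-1}$. We may assume that $e_1,\dots,e_n$ are orthonormal: orthogonalize them, and replace any dependent vector by a new unit vector. No information is lost in this way.

For each $i$, complete $e_1,\dots,e_i$ to an orthonormal basis which is a Borel function of $y_1,\dots,y_{i-1}$. Passing from the $i$th basis to the next leaves the first $i$ coordinates of $x$ unchanged. It applies to the remaining coordinates an isometry which depends only on the first $i$. By (2), such a map preserves $\mu$. Consequently
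$$x=\sum_{i=1}^ny_ie_i+W(y)z,$$
where $(y,z)\in R^n\times R^d$ is distributed like the coordinates of $x$ in a fixed orthonormal basis. Here $W(y):R^d\to X$ is an isometric embedding and $d=m-n$.

Now let $f$ be $d$-subharmonic. For fixed $y$, the error of any algorithm has the form $UW(y)z+a(y)$. By (2) and the monotonicity of (3), its $F$-error is at least
$$\int\!\!\int_S f\bigl(|z|^2\|UW(y)\theta\|^2\bigr)\,d\sigma(\theta)\,d\mu(y,z).\tag{10}$$

Suppose first that $Z$ is a Hilbert space. Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $U^*U$, with eigenvalues $\alpha_1\geqslant\dots\geqslant\alpha_m$. By Cauchy's interlacing theorem, the $j$th largest eigenvalue of $W^*U^*UW$ is at least $\alpha_{n+j}$. Since $f$ is nondecreasing and $\sigma$ is rotation invariant, (10) is at least
$$\int_X f\Bigl(\sum_{j>n}\alpha_j(u_j,x)^2\Bigr)\,d\mu(x).\tag{11}$$
This is the $F$-error of $A_0$ for the information
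$$I_{\rm opt}x=((u_1,x),\dots,(u_n,x)).$$
If $f$ is not $d$-subharmonic, take $U$ to be the identity and take $\mu$ and $A$ from the proof of Theorem 1(iii), applied to $I_{\rm opt}$. The estimate $Qx+AI_{\rm opt}x$ then has $F$-error smaller than (11).

Suppose next that $Z$ is any normed space, $f(t)=t^p$ with $p>0$, and $d\geqslant2$. By compactness, some isometric embedding $W_0$ minimizes $\int_S\|UW\theta\|^{2p}d\sigma$. By homogeneity, (10) is at least its value for the constant choice $W(y)=W_0$. That value is the error of $A_0$ for any information operator whose null space is $W_0(R^d)$.

We have proved

**THEOREM 3.** *Let $d=m-n\geqslant1$.*

(i) *The information $I_{\rm opt}$, with its projection algorithm, is $F$-optimal among all algorithms using $n$ adaptive linear functionals, for every unitarily invariant $\mu$ and every $U$ with values in a Hilbert space, if and only if $f$ is $d$-subharmonic. The minimal error is then* (11).

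(ii) *If $d\geqslant2$ and $f(t)=t^p$ with $p>0$, then for every $U$ with values in a normed space, some nonadaptive information and its projection algorithm are $F$-optimal among all such algorithms, for all unitarily invariant $\mu$ at once.*

Theorem 1 describes the criteria which are admissible for all unitarily invariant measures. Anderson's inequality provides measures for which all nondecreasing criteria are admissible. We leave open the description of the individual pairs $(f,d\mu)$ which lie between these two cases.
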